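# How Often Should Devices Report Their Rewards? A Cube-Root Law for Device Scheduling in Federated Subnet Training

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated learning (FL) over a shared uplink, the server often chooses who transmits from scalar rewards that measure the progress each device can provide. We determine, up to logarithmic factors, how often these rewards are needed and how much time they can save. In our setting, $M$ devices train possibly overlapping subnets of a smooth convex objective with exact gradients. Let $\kappa=R^2/\varepsilon$, where $\varepsilon$ is the target error and $R$ is the distance to a solution in the block $\ell_1$ norm used to analyze greedy selection. We give a scheduler that collects rewards only $O(\kappa^{1/3}\log M)$ times, yet essentially matches the upload time of the best scheduler with unlimited free rewards. Matching lower bounds for zero-respecting protocols give the minimax uplink time for every profile of upload latencies and every price of collecting rewards. With unit latencies and no rewards at all, this time is $\tilde\Theta(M\kappa^{1/3}+\sqrt{M\kappa})$, whereas accelerated random selection guarantees $O(M\sqrt\kappa)$. Rewards therefore improve the minimax time by a factor of at most $\tilde O(M^{1/3})$ when $\kappa\ge M$, and only by logarithmic factors when $\kappa\ge M^3$. As a special case, any smooth convex function of $N$ variables can be minimized with $\tilde O(N\kappa^{1/3})$ partial derivatives when $\kappa\le N^3$.**

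***Index Terms*—Coordinate descent, device heterogeneity, device scheduling, federated learning, minimax complexity.**

## I. Introduction

Edge devices differ widely in computing power and link quality, and only a few of them can use a shared uplink at a time. Resource-efficient FL responds in two ways. Each device updates only a subnet of the global model, and the server gives the channel to the devices whose updates appear most useful [1]–[4].

Zhang, Yue, and Zhang [1] combine these ideas. In every round, each device reports a scalar reward that estimates the descent its subnet can provide, and the server schedules uploads by reward per unit of latency. Their objective is the progress of a single round. This leaves open how fast any scheduler can finish training, and how much of that speed is due to the rewards. The second issue matters because collecting rewards makes every device compute a gradient and access the channel, including the devices that are then not selected. This paper addresses the following question: *"What is the least uplink time needed to train the global model, and how often must the devices report their rewards to achieve it?"*

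Existing theory treats two extremes. Selecting the largest reward is the Gauss–Southwell rule [5], which needs fresh rewards before every upload. Random selection needs no rewards and can be accelerated [6], [7], but it spends as much time on irrelevant devices as on relevant ones. We connect these extremes by giving a price to a *poll*, that is, to one collection of all rewards.

Our scheduler uses polls to learn a distribution over devices. Between polls, it trains on a random cohort drawn from that distribution. The main step of the analysis shows that progress on the cohort controls the gradients of the devices outside it, even when the step size is chosen after those gradients have been observed.

Our contributions are as follows.

- We design a scheduler that needs at most $12\kappa^{1/3}\ln(2M)$ polls in expectation. Its upload time is optimal up to logarithmic factors even among schedulers that poll for free. It does not need to know the latencies.
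- We prove matching lower bounds. Together, the bounds give the minimax uplink time for every latency profile and every poll price (Theorem 1).
- We deduce the minimax value of rewards and the optimal complexity of training without them. The results extend to objectives satisfying a Polyak–Łojasiewicz (PL) inequality.
- For ordinary coordinate descent in $N$ variables, we reduce the worst-case number of partial derivatives from $O(N\sqrt\kappa)$ to $\tilde O(N\kappa^{1/3})$ for $\kappa\le N^3$. This is optimal among zero-respecting methods.

**TABLE I.** Worst-case guarantees with unit latencies, omitting logarithmic factors. In the first row, $R$ must bound the initial level set, or $\kappa$ is the inverse PL constant.

| Scheduler | Polls | Uploads |
|---|---|---|
| Gauss–Southwell [5], [9] | $\kappa$ | $\kappa$ |
| Accelerated random selection [6], [7] | $0$ | $M\sqrt\kappa$ |
| Accelerated semi-greedy selection [8], [9] | $M\sqrt\kappa$ | $M\sqrt\kappa$ |
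| $\ell_1$ acceleration with full gradients [10] | $0$ | $M\sqrt\kappa$ |
| **Algorithm 1** | $\kappa^{1/3}$ | $\min\{\kappa,\sqrt{M\kappa}\}$ |
| **Algorithm 1 without polls** | $0$ | $M\kappa^{1/3}+\sqrt{M\kappa}$ |

Section II presents the model, the main theorem, and the scheduler. Section III analyzes the scheduler, and Section IV proves the lower bounds. Section V derives the consequences. Section VI reviews related work, and Section VII concludes.

## II. Device Scheduling With Priced Rewards

### A. Training Problem

A server and $M\ge2$ devices minimize $f:\mathbb R^N\to\mathbb R$, starting from $w^0$. Device $m$ has a nonempty subnet $b_m\subseteq\{1,\dots,N\}$, and subnets may overlap. At a broadcast model $w$, the device computes the block gradient $\nabla_{b_m}f(w)$. This is the block model analyzed in [1], without sampling noise or gradient dissimilarity. Unmarked norms are Euclidean.

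*Assumption 1 (Convexity and block smoothness):* The function $f$ is convex and differentiable. For each $m$ there is $L_m>0$ such that, for all $w$ and all $v$ supported on $b_m$,
$$f(w+v)\le f(w)+\langle\nabla f(w),v\rangle+\tfrac{L_m}{2}\|v\|^2 .$$

*Assumption 2 (Distance to a solution):* Some minimizer of $f$ has the form $w^0+\sum_m\bar u_m$, where $\bar u_m$ is supported on $b_m$ and $\sum_m\sqrt{L_m}\|\bar u_m\|\le R$.

The goal is to output $\hat w$ with $\mathbb Ef(\hat w)-f^*\le\varepsilon$. We write $\kappa=R^2/\varepsilon$ and assume $\kappa\ge1$. The *reward* of device $m$ is the descent guaranteed by one local step:
$$r_m(w)=\|\nabla_{b_m}f(w)\|^2/(2L_m).$$
Up to scaling, this is the reward of [1] with one local step and no confidence term.

*Remark 1:* The model also covers personalization with non-IID data. Let device $m$ have its own parameters $w_m$ on $b_m$ and its own smooth convex loss $f_m$. In the spirit of [11], set
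$$f(w_1,\dots,w_M)=\sum_mf_m(w_m)+\frac{\eta}{2}\min_{\bar w}\sum_m\|w_m-\bar w_{b_m}\|^2 .$$
The minimizing $\bar w$ is the coordinate-wise average. The $m$-th block gradient is $\nabla f_m(w_m)+\eta(w_m-\bar w_{b_m})$, which requires only the data of device $m$. Algorithm 1 below therefore applies to this objective.

### B. Communication Model and Main Result

The server knows the subnets, the $L_m$, $R$, and $\varepsilon$. It adaptively performs two kinds of operations, each at a model $w$ of its choice.

- An *upload* from device $m$ returns $\nabla_{b_m}f(w)$ and takes time $c_m>0$.
- A *poll* returns $r_1(w),\dots,r_M(w)$ and takes time $\rho\in[0,\infty]$.

Both operations also return the loss $f(w)$, which we use only in Corollary 2. The uplink is time-shared, so these times add. Broadcasts and computation are not charged. The case $\rho=0$ corresponds to the free rewards of [1], and $\rho=\infty$ forbids rewards.

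A protocol is *zero-respecting* [12] if every broadcast model, and the output, differs from $w^0$ only in coordinates in which some earlier upload was nonzero. This permits arbitrary randomization, momentum, preconditioning by coordinates, and selection rules. It includes all schemes in Table I.

Let $\mathcal T(\kappa)$ be the infimum of the worst-case expected time over zero-respecting protocols that reach expected error $\varepsilon$ on every instance satisfying Assumptions 1 and 2. The worst case includes the choice of $N$ and of the subnets. Order the latencies as $c_{(1)}\ge c_{(2)}\ge\cdots$, and define
$$C=\sum_{m=1}^Mc_m,\qquad D_\kappa=\Bigg(\sum_{i\le\min\{\lceil\kappa\rceil,M\}}c_{(i)}^2\Bigg)^{1/2},$$
$$V(\kappa)=D_\kappa\,\kappa^{1/2}+\min\{\rho,C\}\,\kappa^{1/3}.\tag{1}$$

*Theorem 1 (Minimax uplink time):* For all $M\ge2$, all latencies, all $\rho\in[0,\infty]$, and all $\kappa\ge1024$,
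$$\Omega\big(V(\kappa)\big)\le\mathcal T(\kappa)\le O\big(V(\kappa)\log M\,\log(M\kappa)\big),$$
with absolute constants. The upper bound holds for all $\kappa\ge1$.

The first term of (1) is the time needed to deliver the updates. The second is the time needed to find out which devices should deliver them.

### C. Scheduling With Rare Polls

*1) Normalization:* Give each device a separate variable $x_m\in\mathbb R^{b_m}$, extended by zeros when needed, and define
$$F(x)=R^{-2}f\Big(w^0+R\sum_mx_m/\sqrt{L_m}\Big).$$
Write $\|x\|_1=\sum_m\|x_m\|$ and $\|x\|_\infty=\max_m\|x_m\|$. The function $F$ is convex, has smoothness constant $1$ in each block, and has a minimizer $u$ with $\|u\|_1\le1$. An upload gives $\nabla_mF(x)$, and a poll gives all the norms $\|\nabla_mF(x)\|$. With $\delta(x)=F(x)-F(u)$, the goal becomes $\mathbb E\delta\le1/\kappa$. Throughout,
$$\lambda=\kappa^{1/3}\ge1,\qquad\ell=\ln(2M)\ge1 .$$

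*2) Device Weights:* For each device, the server keeps a vector $\theta_m\in\mathbb R^{b_m}$ and a scalar $\beta_m\ge0$. They define
$$q_m=\frac{e^{\beta_m}\cosh\|\theta_m\|}{\sum_je^{\beta_j}\cosh\|\theta_j\|},\qquad z_m=q_m\tanh(\|\theta_m\|)\frac{\theta_m}{\|\theta_m\|},\tag{2}$$
with $z_m=0$ if $\theta_m=0$. Thus $q$ is a probability vector and $\|z_m\|\le q_m$. Call device $m$ *heavy* if $q_m\ge1/\kappa$, and *light* otherwise. Set
$$\omega_m=\begin{cases}8\sqrt{\lambda q_m},&m\text{ heavy},\\ 768\lambda^2q_m,&m\text{ light},\end{cases}\qquad p_m=\min\{1,\omega_m\},\quad k_m=\max\{1,\omega_m\}.\tag{3}$$
Note that $p_mk_m=\omega_m$.

*3) Training on a Cohort:* Each device joins the cohort $S$ independently with probability $p_m$. Given a center $\tilde x$ and a tolerance $\xi$, the server finds $v$, supported on the blocks in $S$, such that
$$\sum_{m\in S}\|e_m\|^2\le\xi^2,\qquad e_m=k_m\nabla_mF(\tilde x+v)+v_m/k_m .\tag{4}$$
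In the variables $\nu_m=v_m/k_m$, $m\in S$, this condition reads $\|\nabla H(\nu)\|\le\xi$, where
$$H(\nu)=F\big(\tilde x+(k_m\nu_m)_{m\in S}\big)+\tfrac12\|\nu\|^2 .$$
One upload from device $m$ gives $\nabla_mH$. Algorithm 2 achieves (4) without polling.

*4) Polling and Updating:* The server then polls once. If some reward is very large, it damps the step. Heavy devices may upload to update $\theta_m$. For a light device, the server only increases $\beta_m$, which requires nothing beyond the reward.

---

**Algorithm 1: Scheduling With Rare Polls.**

Initialize $A=0$, $y=0$, $\theta=0$, $\beta=0$. While $A<2\kappa\ell$, perform the following round.

1. Compute (2) and (3). Let $a>0$ solve $a^2=\lambda(A+a)$. Set $\bar A=A+a$, $\tilde x=(Ay+az)/\bar A$, and $\xi=1/(3a\sqrt M)$.
2. Draw $S$ and obtain $v$ from Algorithm 2. Let $x=\tilde x+v$, and denote $\nabla F(x)$ by $g$.
3. Poll at $x$. Set $\gamma=\|g\|_\infty$, $s=1/\max\{1,a\gamma\}$, and $t_m=sa\|g_m\|\in[0,1]$.
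4. A device $j$ with the largest reward uploads $g_j$. Obtain $x^+$ from $x$ by subtracting $g_j$ from block $j$.
5. For each light $m$, add $t_m$ to $\beta_m$. Each heavy $m$ independently uploads $g_m$ with probability $\hat p_m=\max\{p_m,t_m\}$. If it uploads, subtract $sa\,g_m/\hat p_m$ from $\theta_m$.
6. Set $y\leftarrow\big((1-s)Ay+s\bar Ax^+\big)/(A+sa)$, and then $A\leftarrow A+sa$.

Return $y$.

---

**Algorithm 2: Cohort Training.**

If $S=\emptyset$, return $v=0$. Otherwise, set $B=2\sum_{m\in S}k_m$ and $\nu=\zeta=0$, and repeat the following batch.

1. Do the following $\lceil B\rceil$ times. Set $\chi=(B\nu+\zeta)/(B+1)$, draw $m\in S$ with probability $2k_m/B$, and obtain $\nabla_mH(\chi)$. With $\sigma=\frac{B}{2k_m}\nabla_mH(\chi)$, set
$$\nu\leftarrow\chi-\frac{\nabla_mH(\chi)}{4k_m^2},\qquad\zeta\leftarrow\frac{B\zeta+\chi-\sigma}{B+1}.$$
2. Obtain $\nabla H(\nu)$ by one upload from each device in $S$. If $\|\nabla H(\nu)\|\le\xi$, return $v=(k_m\nu_m)_{m\in S}$.

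---

The outer loop follows accelerated proximal methods [13], with the momentum damping of [14]. The weights combine a block form of exponentiated gradient [15] with reweighting in the style of Clarkson [16]. Algorithm 2 is accelerated coordinate descent with nonuniform sampling [17], [18].

## III. One-Round Progress and Convergence Analysis

We first record two standard facts, with proofs for completeness. We then bound the progress of one round and sum over rounds.

*Lemma 1:* For all $x,x'$ and all $m$,
$$F(x-\nabla_mF(x))\le F(x)-\tfrac12\|\nabla_mF(x)\|^2,\tag{5}$$
$$\|\nabla F(x)-\nabla F(x')\|_\infty^2\le\langle\nabla F(x)-\nabla F(x'),x-x'\rangle.\tag{6}$$
Moreover, $\frac12\|\nabla F(x)\|_\infty^2\le\delta(x)\le\|x-u\|_1^2$.

*Proof:* Block smoothness gives (5), and hence the lower bound on $\delta$. The function $F-\langle\nabla F(x),\cdot\rangle$ is minimized at $x$. Applying (5) to this function at $x'$ gives
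$$F(x')-F(x)-\langle\nabla F(x),x'-x\rangle\ge\tfrac12\|\nabla F(x')-\nabla F(x)\|_\infty^2 .$$
Exchanging $x$ and $x'$ and adding proves (6). Taking $x'=u$ gives $\|\nabla F(x)\|_\infty\le\|x-u\|_1$. Hence $\delta(x)\le\langle\nabla F(x),x-u\rangle\le\|x-u\|_1^2$. □

*Lemma 2:* Algorithm 2 terminates almost surely. Its output satisfies (4) and $F(\tilde x+v)\le F(\tilde x)+\xi^2/2$. Its expected upload time is
$$O\Big(\log\big(2+B^4\delta(\tilde x)/\xi^2\big)\sum_{m\in S}c_mk_m\Big).$$

*Proof:* Assume $S\neq\emptyset$. The function $H$ is $1$-strongly convex, with block smoothness constants $1+k_m^2\le4k_m^2$. Let $\nu^*$ be its minimizer, and put $W=H(\nu)-H(\nu^*)+\frac12\|\zeta-\nu^*\|^2$. Primes denote values after one inner step.

Block smoothness gives $H(\nu')\le H(\chi)-\|\sigma\|^2/(2B^2)$. The point $\zeta'$ minimizes the $(B+1)$-strongly convex function $\langle\sigma,\cdot\rangle+\frac12\|\cdot-\chi\|^2+\frac B2\|\cdot-\zeta\|^2$. Compare its values at $\zeta'$ and $\nu^*$, and use $\langle\sigma,\zeta-\zeta'\rangle-\frac B2\|\zeta-\zeta'\|^2\le\|\sigma\|^2/(2B)$. This gives
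$$\tfrac{B+1}2\|\zeta'-\nu^*\|^2\le\tfrac B2\|\zeta-\nu^*\|^2+\tfrac12\|\chi-\nu^*\|^2+\langle\sigma,\nu^*-\zeta\rangle+B\big(H(\chi)-H(\nu')\big).$$
We have $\mathbb E\sigma=\nabla H(\chi)$ and $\nu^*-\zeta=(\nu^*-\chi)+B(\nu-\chi)$. Strong convexity therefore gives
$$\tfrac12\|\chi-\nu^*\|^2+\mathbb E\langle\sigma,\nu^*-\zeta\rangle\le H(\nu^*)-H(\chi)+B\big(H(\nu)-H(\chi)\big).$$
Together with $H(\nu')\le H(\chi)$, these inequalities imply $(B+1)\mathbb EW'\le BW$. Each batch thus at least halves $\mathbb EW$.

Initially, $W\le\|\nabla H(0)\|^2\le B^2\delta(\tilde x)/2$. At all times, $\|\nabla H(\nu)\|^2\le\sum_{m\in S}8k_m^2W\le2B^2W$. By Markov's inequality, more than $i$ batches are needed with probability at most $2^{-i}B^4\delta(\tilde x)/\xi^2$. Each batch has expected time at most $5\sum_{m\in S}c_mk_m$, which proves the time bound. At termination,
$$F(\tilde x+v)\le H(\nu)\le H(\nu^*)+\xi^2/2\le F(\tilde x)+\xi^2/2 .\qquad\square$$

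### A. One-Round Progress

Fix the state at the start of a round. All expectations in this subsection are conditional on that state. Define
$$\Gamma=\sum_{m\in S}k_m^2\|g_m\|^2,\qquad Q=\sum_{m=1}^Mp_mk_m^2\|g_m\|^2 .$$
Cohort training yields progress proportional to $\Gamma$, whereas updating the weights incurs an error proportional to $Q$. If $g$ and $s$ were independent of $S$, then $s\Gamma$ and $sQ$ would have the same mean. Both depend on $S$, but the next result shows that little is lost.

*Proposition 1 (The cohort controls the unselected devices):*
$$\mathbb E[sQ]\le16\,\mathbb E[s\Gamma]+8M\xi^2 .$$

*Proof:* A device with $p_m=1$ contributes equally to $Q$ and $\Gamma$. Fix $m$ with $p_m<1$, so that $k_m=1$, and condition on $S_0=S\setminus\{m\}$.

Let $v$ and $v'$ be any vectors satisfying (4) for $S_0$ and $S_0\cup\{m\}$, respectively. Use primes for the quantities associated with $v'$, and put $d=g-g'$. For $j\in S_0$, we have $v_j-v_j'=k_j(e_j-e_j')-k_j^2d_j$, and hence
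$$\langle d_j,v_j-v_j'\rangle\le\tfrac14\|e_j-e_j'\|^2 .$$
These bounds sum to at most $\xi^2$. Also, $v_m-v_m'=g_m'-e_m'$. By (6),
$$\|d\|_\infty^2\le\xi^2+\langle d_m,g_m'-e_m'\rangle.\tag{7}$$

We use (7) in two ways. First, the Cauchy–Schwarz inequality gives $\|d\|_\infty\le\xi+\|g_m'-e_m'\|\le\|g_m'\|+2\xi$. Therefore
$$\|g_m\|^2\le(2\|g'_m\|+2\xi)^2\le8\|g_m'\|^2+8\xi^2 .$$
Second, substituting $g_m'=g_m-d_m$ bounds the inner product in (7) by $\frac14\|g_m-e_m'\|^2\le\frac14(\gamma+\xi)^2$. Thus $\|d\|_\infty\le\xi+\frac12(\gamma+\xi)$, and $\gamma'\le\frac32(\gamma+\xi)$. Since $a\xi\le1/3$, we obtain $\max\{1,a\gamma'\}\le2\max\{1,a\gamma\}$, that is, $s\le2s'$.

Combining the two estimates gives, for every such pair $v,v'$,
$$s\|g_m\|^2\le16s'\|g_m'\|^2+8\xi^2 .$$
For the quantities actually produced in the round, it follows that
$$\mathbb E\big[s\|g_m\|^2\mid S_0\big]\le16\,\mathbb E\big[s\|g_m\|^2\mid S_0,\ m\in S\big]+8\xi^2 .$$
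The event $m\in S$ has probability $p_m$ and is independent of $S_0$. Hence
$$p_m\mathbb E\big[s\|g_m\|^2\big]\le16\,\mathbb E\big[s\|g_m\|^2\mathbf 1\{m\in S\}\big]+8\xi^2 .$$
Summing over $m$ completes the proof. □

We measure progress by the potential
$$\Phi=A\delta(y)+\Psi-\sum_m\big(\langle\theta_m,u_m\rangle+\beta_m\|u_m\|\big),\qquad\Psi=\ln\sum_m2e^{\beta_m}\cosh\|\theta_m\| .$$
Initially $\Phi=\ell$. Since $\Psi\ge\max_m(\beta_m+\|\theta_m\|)$ and $\|u\|_1\le1$, we always have $\Phi\ge A\delta(y)\ge0$. From now on, primes denote values at the end of the round.

*Proposition 2 (One-round progress):*
$$\mathbb E\Big[\Phi'-\Phi+\frac{\bar AsQ}{64}+\frac{\mathbf 1\{s<1\}}{2\lambda}\Big]\le\frac1{4\lambda}.\tag{8}$$

*Proof:* We first bound the change in $A\delta(y)$. Convexity gives $A'\delta(y')\le(1-s)A\delta(y)+s\bar A\delta(x^+)$, and (5) gives $\delta(x^+)\le\delta(x)-\gamma^2/2$. Convexity also gives
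$$\bar A\delta(x)-A\delta(y)\le\langle g,\bar Ax-Ay-au\rangle=a\langle g,z-u\rangle+\bar A\langle g,v\rangle .$$
By (4), $\langle g,v\rangle=\sum_{m\in S}\langle k_mg_m,e_m-k_mg_m\rangle\le(\xi^2-\Gamma)/2$. Consequently,
$$A'\delta(y')-A\delta(y)\le sa\langle g,z-u\rangle+\tfrac12s\bar A(\xi^2-\Gamma-\gamma^2).\tag{9}$$

Next we bound the change in $\Psi$. For a heavy device, put $\phi_m=\theta_m'-\theta_m$. Then $\|\phi_m\|\le1$. Conditional on $S$ and $v$,
$$\mathbb E\phi_m=-sa\,g_m,\qquad\mathbb E\|\phi_m\|^2\le t_m^2/p_m .$$
The Hessian of $\cosh\|\theta\|$ has eigenvalues $\cosh\|\theta\|$ and $\sinh\|\theta\|/\|\theta\|$, both at most $\cosh\|\theta\|$. For $\|\phi\|\le1$ and $r\in[0,1]$, we have $\cosh\|\theta+r\phi\|\le e^r\cosh\|\theta\|$. Since $\int_0^1(1-r)e^r\,dr<1$, the Taylor remainder after the linear term is at most $\|\phi\|^2\cosh\|\theta\|$. For light devices, $e^{t_m}\le1+2t_m$. Using $\ln(1+r)\le r$, we obtain
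$$\Psi'-\Psi\le\sum_{\text{heavy}}\big(\langle z_m,\phi_m\rangle+q_m\|\phi_m\|^2\big)+\sum_{\text{light}}2q_mt_m .\tag{10}$$

Now add (9), (10), and the change in the last sum of $\Phi$. For a heavy device, the linear terms cancel in expectation. For a light device, $sa\langle g_m,z_m-u_m\rangle\le q_mt_m+t_m\|u_m\|$, and the increase of $\beta_m$ cancels $t_m\|u_m\|$. Thus
$$\mathbb E[\Phi'-\Phi\mid S,v]\le\tfrac12s\bar A(\xi^2-\Gamma-\gamma^2)+\sum_{\text{heavy}}\frac{q_mt_m^2}{p_m}+\sum_{\text{light}}3q_mt_m .\tag{11}$$

Because $a^2=\lambda\bar A$ and $s\le1$,
$$t_m^2\le\lambda\bar As\|g_m\|^2.\tag{12}$$
For a heavy device, $\lambda q_m/p_m=p_mk_m^2/64$. For a light device, we use $3t_m\le\frac3{16\lambda}+12\lambda t_m^2$ and $12\lambda^2q_m=\omega_m/64\le p_mk_m^2/64$. The two sums in (11) therefore total at most $\bar AsQ/64+3/(16\lambda)$.

Taking expectations and applying Proposition 1 gives
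$$\mathbb E\Big[\Phi'-\Phi+\frac{\bar AsQ}{64}+\frac{\bar As\gamma^2}2\Big]\le\bar A\xi^2\Big(\frac12+\frac M4\Big)+\frac3{16\lambda}\le\frac1{18\lambda}+\frac3{16\lambda}<\frac1{4\lambda}.$$
Finally, if $s<1$, then $a\gamma>1$ and $\bar As\gamma^2=a\gamma/\lambda>1/\lambda$. This proves (8). □

*Remark 2:* Proposition 2 explains the cube root. Up to logarithmic factors, acceleration allows $\sqrt{\kappa/\lambda}$ undamped rounds. Each damped round uses up about $1/\lambda$ of the potential, which allows about $\lambda$ damped rounds. The two counts agree at $\lambda=\kappa^{1/3}$.

### B. Convergence Analysis

*Theorem 2 (Convergence with rare polls):* Under Assumptions 1 and 2, Algorithm 1 terminates almost surely with $\mathbb E\delta(y)\le1/\kappa$. It makes at most $12\kappa^{1/3}\ln(2M)$ polls in expectation. Its expected upload time is $O(D_\kappa\sqrt\kappa\log M\log(M\kappa))$.

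*Proof:* *Error and polls.* A round with $s=1$ increases $\sqrt A$ by at least $a/(2\sqrt{\bar A})=\sqrt\lambda/2$. There are thus at most $2\sqrt{2\kappa\ell/\lambda}+1\le4\lambda\ell$ such rounds. Let $T$ be the total number of rounds, and let $T_d$ be the number with $s<1$. Then $T\le4\lambda\ell+T_d$.

Sum (8) over the first $\min\{T,n\}$ rounds, move the damped rounds' share of the right-hand side to the left, and let $n\to\infty$. Since $\Phi\ge0$, monotone convergence shows that $T$ is almost surely finite, and Fatou's lemma gives
$$\mathbb E\Phi_{\rm final}+\frac1{64}\mathbb E\sum_{\text{rounds}}\bar AsQ+\frac{\mathbb ET_d}{4\lambda}\le2\ell .$$
Therefore
$$\mathbb ET\le12\lambda\ell,\qquad\mathbb E\sum_{\text{rounds}}\bar AsQ\le128\ell .\tag{13}$$
Each round contains one poll. At termination, $\Phi\ge2\kappa\ell\,\delta(y)$, so $\mathbb E\delta(y)\le1/\kappa$.

*Uploads in Steps 2 and 4.* Lemma 1 gives $\delta(z)\le4$. Since $a\ge\lambda\ge1$ and $\bar A\xi^2\le1$, Lemma 2 gives $\bar A\delta(x^+)\le A\delta(y)+5a$. By induction, $A\delta(y)\le5A$ in every round, and hence $\delta(\tilde x)\le5$. Moreover, $a\le\lambda+\sqrt{2\lambda\kappa\ell}$ and $k_m\le768\lambda$. The logarithm in Lemma 2 is therefore $O(\log(M\kappa))$.

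Given the state at the start of a round, $\mathbb E\sum_{m\in S}c_mk_m=\sum_mc_m\omega_m$. At most $\kappa$ devices are heavy, so the Cauchy–Schwarz inequality gives
$$\sum_{\text{heavy}}c_m\omega_m\le8\sqrt\lambda\,D_\kappa .$$
For light devices, the numbers $\kappa q_m$ lie in $[0,1]$ and sum to at most $\kappa$. Hence $\sum_{\text{light}}c_m^2q_m\le D_\kappa^2/\kappa$, and
$$\sum_{\text{light}}c_m\omega_m\le768\lambda^2D_\kappa/\sqrt\kappa=768\sqrt\lambda\,D_\kappa .$$
Step 4 takes time at most $D_\kappa$. Steps 2 and 4 thus take conditional expected time $O(\sqrt\lambda D_\kappa\log(M\kappa))$ per round. By (13), their total is within the claimed bound.

*Uploads in Step 5.* Given $S$ and $v$, their expected time in a round is at most $\sum_{\text{heavy}}c_m(p_m+t_m)$. The part involving $p_m\le\omega_m$ is bounded as above. For heavy devices, $p_mk_m^2\ge\omega_m\ge8/\lambda$. Together with (12), this gives
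$$\sum_{\text{heavy}}c_mt_m\le D_\kappa\Big(\sum_{\text{heavy}}t_m^2\Big)^{1/2}\le D_\kappa\lambda\sqrt{\bar AsQ/8}.$$
By the Cauchy–Schwarz inequality and (13), the expected sum over all rounds is at most
$$D_\kappa\lambda\sqrt{12\lambda\ell\cdot16\ell}\le14\ell D_\kappa\sqrt\kappa .\qquad\square$$

## IV. Lower Bounds on the Uplink Time

Both lower bounds use Nesterov's chain [20], with its links divided among devices, an idea also used in [21]. The subnets are disjoint, $w^0=0$, and $L_m=1$. For an integer $n\ge1$ and $\alpha>0$, define
$$h_{n,\alpha}(x_1,\dots,x_{4n-1})=\frac14\sum_{i=0}^{4n-1}(x_i-x_{i+1})^2,\qquad x_0=\alpha,\quad x_{4n}=0 .$$
We call $x_i$ the $i$-th *link*. The minimizer is $x_i=\alpha(1-\frac i{4n})$, and the minimum is $\alpha^2/(16n)$. If $x_{2n-1}=0$, the first $2n-1$ differences sum to $\alpha$, so $h_{n,\alpha}\ge\alpha^2/(8n)$. Thus
$$x_{2n-1}=0\quad\Longrightarrow\quad h_{n,\alpha}(x)-\min h_{n,\alpha}\ge\frac{\alpha^2}{16n}.\tag{14}$$

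The Hessian is tridiagonal with unit diagonal. Assumption 1 therefore holds whenever no device owns two adjacent links.

A link is *discovered* once an upload has been nonzero in its coordinate. For a zero-respecting protocol, the discovered links form a prefix of the chain. An upload extends this prefix by at most one link, and only if it comes from the owner of the next link.

### A. The Time to Deliver Updates

*Proposition 3 (Lower bound with free rewards):* If $\kappa\ge1024$, then $\mathcal T(\kappa)\ge D_\kappa\sqrt\kappa/8192$ for every $\rho$.

*Proof:* Let $K=\lfloor\kappa/1024\rfloor$. For the $\min\{K,M\}$ devices with the largest latencies, set $n_m=\lfloor2\sqrt Kc_m/D_K\rfloor$. For the others, set $n_m=0$. Before rounding, this vector has norm $2\sqrt K$, and rounding moves it by at most $\sqrt K$. Hence $Z=\sum_mn_m^2$ satisfies $K\le Z\le4K$.

For each $m$ with $n_m\ge1$, create a separate chain with parameters $n_m$ and $\alpha_m=Rn_m^{3/2}/(\sqrt8Z)$. Give its odd links to device $m$ and its even links to device $m+1$, cyclically. A device without links receives one unused coordinate. Let $f$ be the sum of the chains. Assumption 2 holds because
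$$\sum_m2\alpha_m\sqrt{2n_m}=R .$$

Call chain $m$ *finished* if its link $2n_m-1$ is discovered. By (14), an unfinished chain contributes at least $R^2n_m^2/(128Z^2)$ to the error. Since $\varepsilon\le R^2/(256Z)$, any valid protocol satisfies $\mathbb E\sum_{\text{finished}}n_m^2\ge Z/2$.

Finishing chain $m$ requires $n_m$ uploads from device $m$. These take time $c_mn_m\ge n_m^2D_K/(2\sqrt K)$. The expected time is therefore at least $D_K\sqrt K/4$. Finally, $K\ge\lceil\kappa\rceil/2048$, which also implies $D_K^2\ge D_\kappa^2/2048$. □

### B. The Time to Find the Relevant Devices

*Proposition 4 (Lower bound with priced rewards):* If $\kappa\ge1024$, then $\mathcal T(\kappa)=\Omega(\min\{\rho,C\}\kappa^{1/3})$.

*Proof:* Let $n=\lfloor(\kappa/128)^{1/3}\rfloor$ and $\alpha=R/(2n)$. Suppose device $1$ has the smallest latency, so that $C'=C-c_1\ge C/2$. Give each device $4n-1$ coordinates.

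Choose owners $\pi_1,\dots,\pi_{4n-1}$ as follows. For even $i$, let $\pi_i=1$. For odd $i$, independently let $\pi_i=m$ with probability $c_m/C'$, for $m\ge2$. Let $f=h_{n,\alpha}$, where link $i$ is the $i$-th coordinate of device $\pi_i$. The remaining coordinates are unused.

The links of the minimizer sum to at most $2n\alpha=R$, so Assumption 2 holds. The gap in (14) is $R^2/(64n^3)\ge2\varepsilon$. A valid protocol must therefore discover link $2n-1$ with probability at least $1/2$.

For odd $i\le2n-1$, define *stage $i$* to begin just after link $i-1$ is discovered, or at the start if $i=1$. It is completed by the upload that discovers link $i$. These $n$ stages are disjoint, and at least $n/2$ of them are completed in expectation.

Fix the protocol's random choices and $\pi_1,\dots,\pi_{i-1}$. When $j$ links have been discovered, every response depends on the owners only through $\pi_1,\dots,\pi_{j+1}$. The history before stage $i$ is thus fixed, and $\pi_i$ retains its original distribution.

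During stage $i$, an upload from a device other than $\pi_i$ is zero in that device's $i$-th coordinate. Its other entries, and the loss, do not depend on $\pi_i$. Hence the protocol follows one fixed sequence of operations up to and including its first poll or its first upload from $\pi_i$.

Let $b=\min\{\rho,C'/4\}$. If the stage is completed in time less than $b$, it contains no poll, and $\pi_i$ appears in the longest prefix of that fixed sequence with total time less than $b$. The distinct devices in this prefix have total latency less than $b$. The event therefore has probability at most $b/C'\le1/4$.

In expectation, at least $n/2-n/4$ stages take time $b$ or more. The expected time, averaged over the owners, is at least $nb/4\ge n\min\{\rho,C\}/32$. The same bound then holds for some fixed choice of owners. □

*Proof of Theorem 1:* Propositions 3 and 4 give the lower bound. Algorithm 1 is zero-respecting, because each block of each iterate is a linear combination of earlier uploads. If $\rho>C$, replace every poll by one upload from each device. Theorem 2 then gives the upper bound. □

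*Remark 3:* Multiple local steps do not evade these bounds. On the instances above, the Hessian restricted to a device's links is the identity. Any number of local gradient steps therefore produces a multiple of the block gradient.

*Remark 4:* The zero-respecting condition excludes a server that broadcasts artificial perturbations and estimates rewards from finite differences of the loss. Our lower bounds make no claim about such protocols.

## V. Consequences

### A. The Value of Rewards

Write $\mathcal T_\rho$ to display the poll price. With unit latencies, $C=M$ and $D_\kappa=\Theta(\sqrt{\min\{\kappa,M\}})$. Substituting into Theorem 1 gives the following result.

*Corollary 1 (Minimax speed-up from rewards):* For unit latencies and $\kappa\ge1024$, we have $\mathcal T_\infty(\kappa)=\tilde\Theta(M\kappa^{1/3}+\sqrt{M\kappa})$ and
$$\frac{\mathcal T_\infty(\kappa)}{\mathcal T_0(\kappa)}=\begin{cases}\tilde\Theta(M\kappa^{-2/3}),&\kappa\le M,\\ \tilde\Theta(M^{1/2}\kappa^{-1/6}),&M\le\kappa\le M^3,\\ \tilde\Theta(1),&\kappa\ge M^3 .\end{cases}$$

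Rewards are most valuable at low accuracy, when most devices never need to upload. Once $\kappa\ge M$, the speed-up is at most $\tilde O(M^{1/3})$. These are ratios of worst-case times, and the gain on an individual instance may differ.

### B. Linear Convergence

The analysis in [1] uses a PL inequality in an arbitrary norm. For greedy selection, the relevant form is the following [5].

*Assumption 3 (PL inequality for the largest reward):* For some $\mu\in(0,1]$ and all $w$, $\max_mr_m(w)\ge\mu(f(w)-f^*)$.

*Corollary 2 (Linear convergence):* Suppose that Assumptions 1 and 3 hold, and that $\mu$ and a bound $\Delta\ge f(w^0)-f^*$ are known. Let $0<\varepsilon<\Delta$, $0<\eta\le1/2$, and $J=\lceil\log_2(\Delta/\varepsilon)\rceil$. Error $\varepsilon$ can be reached with probability at least $1-\eta$ in time
$$O\big(V(1/\mu)\log M\,\log(M/\mu)\cdot J\log(J/\eta)\big).$$
Conversely, if $\mu\le1/1024$, a zero-respecting protocol needs worst-case expected time $\Omega(V(1/\mu))$ to reach expected error $\mu\Delta$.

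*Proof:* Consider the Gauss–Southwell sequence from a point with gap at most $\Delta$. Let $\delta_i$ be its gaps and $r_i$ its largest rewards. Step $i$ has length $\sqrt{2r_i}$ in the weighted norm of Assumption 2, and $\delta_i-\delta_{i+1}\ge r_i\ge\mu\delta_i$. While $\delta_i>0$, it follows that
$$\sqrt{2r_i}\le\frac{\sqrt2(\delta_i-\delta_{i+1})}{\sqrt{\mu\delta_i}}\le\sqrt{8/\mu}\,\big(\sqrt{\delta_i}-\sqrt{\delta_{i+1}}\big).$$
The sequence thus converges to a minimizer, and Assumption 2 holds with $R^2=8\Delta/\mu$.

Run the protocol of Theorem 1 with $\kappa=64/\mu$, which gives expected error at most $\Delta/8$. Abort it at four times its expected-time bound. By Markov's inequality, it finishes with error at most $\Delta/2$ with probability at least $1/2$. Repeat it $\lceil\log_2(J/\eta)\rceil$ times and keep the point with the smallest loss. Perform $J$ such stages, halving $\Delta$ after each. A union bound and $V(64/\mu)\le64V(1/\mu)$ give the upper bound.

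For the converse, take the instances of Section IV with $\kappa=1/\mu$. By Lemma 1, their initial gap is at most $\Delta=R^2$. The smallest Hessian eigenvalue of a chain is $1-\cos\frac\pi{4n}\ge\frac1{8n^2}$, so $h-\min h\le4n^2\|\nabla h\|^2$.

In Proposition 3, each chain lies on two devices, which gives $f-f^*\le16Z\max_mr_m$. In Proposition 4, the chain lies on fewer than $4n$ devices, which gives $f-f^*\le32n^3\max_mr_m$. Both coefficients are at most $\kappa$, so Assumption 3 holds. □

The Gauss–Southwell guarantee is $O(1/\mu)$ polls and uploads per halving of the error. Corollary 2 needs $\tilde O(M\mu^{-1/3}+\sqrt{M/\mu})$ uploads and no polls. Up to logarithmic factors, this reward-free bound is smaller as soon as $1/\mu>M^{3/2}$.

### C. Coordinate Descent

*Corollary 3 (Complexity in partial derivatives):* Suppose that Assumptions 1 and 2 hold with one coordinate per block, and that $1024\le\kappa\le N^3$. Expected error $\varepsilon$ can be reached with $O(N\kappa^{1/3}\log^2N)$ partial derivatives in expectation. Every zero-respecting method needs $\Omega(N\kappa^{1/3})$ in the worst case.

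*Proof:* For the upper bound, take $M=N$, $c_m=1$, and $\rho=\infty$ in Theorem 1. The condition $\kappa\le N^3$ gives $\sqrt{N\kappa}\le N\kappa^{1/3}$.

For the lower bound, use the chain of Proposition 4, for which now $n\le N/5$. Place its links on a uniformly random sequence of distinct coordinates, and define a stage for every $i\le2n-1$. Given the earlier positions, link $i$ is uniform on at least $N/2$ coordinates. By the same fixed-sequence argument, its stage is completed with fewer than $N/8$ queries with probability at most $1/4$. All stages are completed with probability at least $1/2$. The expected number of queries is therefore at least $(2n-1)N/32$. □

## VI. Related Work

*Device Scheduling in FL:* The subnet model and the scalar reward reports come from [1]. Importance-aware scheduling is also studied in [2]–[4], and [22] chooses sampling probabilities from update norms to minimize the variance of a round. These works design or analyze particular selection rules, and they address data heterogeneity in a single shared model, which we do not. To our knowledge, the number of reward collections needed for optimal training time has not been determined before.

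*Greedy and Accelerated Coordinate Descent:* Nutini et al. [5] identified the $\ell_1$ geometry of greedy selection. Lu et al. [8] and Locatello et al. [9] combined a greedy step with a random momentum step and matched the worst-case rate of accelerated random selection. Song et al. [10] accelerated in the $\ell_1$ geometry using full-vector momentum updates.

Qu and Richtárik [23] derived optimal fixed sampling probabilities for accelerated coordinate descent. Their bound implies $O(\sqrt{M\kappa})$ updates, but the probabilities depend on the unknown solution. Theorem 1 can be read as determining the price of not knowing them. The lower bound of Lee and Sidford [24] assumes uniform sampling, whereas ours allow adaptive selection.

*Cube-Root Rates:* Balancing ordinary steps against steps that consume a potential goes back at least to width reduction [25]. Acceleration with local entropic subproblems appears in [26]. The closest rates are two recent results for matrix problems. Karmarkar, O'Carroll, and Sidford [27] solve $\ell_1$-$\ell_1$ and $\ell_2$-$\ell_1$ games with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products. Ouyang [28] obtains an $O(1/T^3)$ rate for convex quadratics over the $\ell_1$ ball. The exponent in Corollary 3 is thus already known for quadratic problems of that kind.

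Corollary 3 applies to all smooth convex objectives with a minimizer in the ball. For the closely related problem constrained to the ball, Guzmán and Nemirovski [29] showed that general smooth convex objectives require $\tilde\Omega(\sqrt\kappa)$ full-gradient queries in high dimension. Our method evaluates partial derivatives at many different points, but their total number equals that of only $\tilde O(\kappa^{1/3})$ gradients.

*Sampling and Reweighting:* Proposition 1 is a leave-one-out argument in the tradition of Clarkson's sampling method [16] and of uniform sampling for matrix approximation [19]. The additional difficulty here is that the damping factor depends on the sample. We handle it by showing that adding one device cannot reduce this factor by more than half.

## VII. Conclusion and Future Work

We determined, up to two logarithmic factors, the minimax uplink time of zero-respecting convex subnet training for every latency profile and every price of reward collection. About $\kappa^{1/3}$ polls give the full worst-case benefit of unlimited free rewards. Without polls, the server must spend the time of about $\kappa^{1/3}$ full-participation rounds to find the relevant devices.

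Several questions remain. The upper bound assumes convexity and exact block gradients, so noisy rewards and a single shared model with non-IID data need further work. The scheduler broadcasts between uploads, and charging for these interactions would add a third resource to the trade-off. Finally, we have not optimized the constants or evaluated the scheduler experimentally, and we do not know whether the logarithmic factors are necessary.
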